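# Quadratic Performance of Secondary Frequency Controllers from a Momentum Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the formula of Poolla, Simpson-Porco, Monshizadeh, and Dörfler for the $\mathcal H_2$ performance of distributed averaging frequency control. As in their theorem, the dynamics are linear, the network is connected, the bus parameters and reserve costs are uniform, and the communication Laplacian is a multiple of the grid Laplacian. The proof differentiates the square of a momentum variable from which the damping has been eliminated. The resulting four-line identity gives both the decay of the impulse responses and the value of the norm. No Lyapunov equation is solved, no stability test or table of integrals is used, and the zero eigenvalue is not a special case. Their broadcast formula and primal-dual bound are also proved, for uniform bus parameters.

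## I. Introduction

Secondary frequency control returns a power network to its nominal frequency by dispatching reserves. When generation and load fluctuate, the reserves fluctuate too, and their expected quadratic cost is the squared $\mathcal H_2$ norm of the closed loop. Poolla, Simpson-Porco, Monshizadeh, and Dörfler [1] used this norm to compare broadcast, primal-dual, and distributed averaging controllers. Their main result concerns distributed averaging. For uniform parameters and costs, and communication weights proportional to the line weights, it expresses the squared norm as a sum over the Laplacian eigenvalues. The sum tends to the broadcast value as the averaging gain grows.

The proof in [1] follows the modal method used in [2], [3] for other performance outputs. The closed loop is split into third-order subsystems, their stability is checked, and the marginally stable zero mode is treated separately. A Lyapunov equation in six unknowns is then solved for each subsystem. Neither the stability check nor this solution is displayed in [1].

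A second route is to compute each modal transfer function, apply the Routh–Hurwitz test, and substitute into a general formula for the norm of a third-order system [4, Ch. 5], [5, Lemma 2 and Remark 5]. This moves the work into the general formula, which in [5] is itself obtained from a Lyapunov equation. The zero mode again needs its own treatment.

The contribution of this paper is a proof that needs none of these steps. The frequency deviation drives both the damping term and the integrator, so one combination of momentum and controller state is free of damping. The derivative of its square has three mixed terms, and each is cancelled by the derivative of a nonnegative quantity. What remains is the polynomial in the denominator of the formula.

The tools are classical. On a single mode, the storage function found in this way is the linear case of Barbashin's Lyapunov function for third-order equations [6]. Energy functions with cross terms were used for distributed averaging control in [7], where they give convergence estimates. What is added here is the derivation in bus coordinates, where positivity is evident, and its use to evaluate the norm exactly.

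Section II sets up the model. Section III treats the broadcast controller, which shows the idea in its simplest form. Section IV covers the primal-dual bound and the main result, Theorem IV.2. Section V compares the proofs and checks the result numerically. The three theorems are proved in the Appendix, independently of one another.

## II. Network Model and $\mathcal H_2$ Norms

### A. Network Model

Let $L$ be the Laplacian of a connected, undirected, positively weighted graph on $n$ buses, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $\theta,\omega,p\in\mathbb R^n$ be the deviations of the phase angles, frequencies, and reserve injections from the optimal equilibrium. The linearized swing dynamics with disturbance $\eta$ and performance output $y$ are

$$
\dot\theta=\omega,\qquad M\dot\omega=-L\theta-D\omega+p+B_1\eta,\qquad y=K^{1/2}p. \tag{1}
$$

Here $K=\operatorname{diag}(k_i)$ contains the cost coefficients $k_i>0$. The following assumptions are taken from [1].

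**Assumption 1 (Uniform Parameters).** $M=mI$, $D=dI$, and $B_1=bI$, with $m,d,b>0$. Controller gains are the same at every bus.

**Assumption 2 (Communication Topology).** The communication Laplacian is $\gamma L$, with $\gamma>0$.

**Assumption 3 (Identical Costs).** $K=kI$, with $k>0$.

The graph is also taken to be acyclic in [1]. That restriction is not needed below.

### B. The $\mathcal H_2$ Norm through Impulse Responses

Consider a system $G$ given by $\dot x=Ax+B\eta$, $y=Cx$. Its *impulse response in direction $v$* is the solution with $\eta=0$ and $x(0)=Bv$, and the corresponding output is denoted by $y_v$. If $G$ starts at rest and $\eta$ is unit white noise, then $\mathbb E\|y(t)\|^2=\int_0^t\|Ce^{As}B\|_F^2\,ds$. Hence, for any orthonormal basis $v_1,\dots,v_n$ of the input space,

$$
\|G\|_{\mathcal H_2}^2=\lim_{t\to\infty}\mathbb E\|y(t)\|^2=\sum_{i=1}^n\int_0^\infty\|y_{v_i}\|^2\,dt. \tag{2}
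$$

This does not require $A$ to be Hurwitz.

The only other general fact needed is LaSalle's principle [8, Sec. 4.2], in the following form. Suppose a positive definite quadratic form $V$ satisfies $\dot V\le0$ along a linear system, and $\dot V\equiv0$ only along the zero solution. Then every solution tends to zero.

## III. Performance of the Broadcast Controller

The broadcast controller integrates the mean frequency with gain $\tau_\mu>0$ and sends the result to all buses:

$$
\tau_\mu\dot\mu=\tfrac1n\mathbf 1^\top\omega,\qquad p=-\mu K^{-1}\mathbf 1. \tag{3}
$$

**Theorem III.1 (Broadcast Performance; [1] for identical costs).** *Under Assumption 1, the closed loop (1), (3) satisfies*

$$
\|G\|_{\mathcal H_2}^2=\frac{b^2}{2\tau_\mu d}.
$$

The proof is in the Appendix. Only the network average of the frequency affects the output, and together with $\mu$ it forms one damped oscillator.

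## IV. Performance of the Distributed Controllers

### A. $\mathcal H_2$ Bound for Primal-Dual Control

Let $E_{\rm c}$ be the incidence matrix of the communication graph. With gains $\tau,\tau_\nu>0$ and frequency feedback $\alpha\ge0$, the primal-dual controller is

$$
\tau\dot\mu=K^{-1}(\alpha\omega-\mu)-E_{\rm c}\nu+b\eta,\qquad
\tau_\nu\dot\nu=E_{\rm c}^\top\mu,\qquad p=-K^{-1}\mu. \tag{4}
$$

**Theorem IV.1 (Primal-Dual Performance; [1] for identical costs).** *Under Assumption 1, the closed loop (1), (4) satisfies*

$$
\|G\|_{\mathcal H_2}^2\le\frac{b^2n}{2\tau}+\frac{b^2\alpha n}{2m}.
$$

The proof in the Appendix is included for completeness. It uses the storage function of [1] and omits the singular value decomposition made there.

### B. $\mathcal H_2$ Norm of Distributed Averaging Control

Write $\ell=Kp$ for the vector of marginal costs. Under Assumptions 1 and 2, the distributed averaging controller with gain $\tau>0$ is

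$$
\tau\dot\ell=-\omega-\gamma L\ell,\qquad p=K^{-1}\ell. \tag{5}
$$

**Theorem IV.2 (Distributed Averaging Performance [1]).** *Let Assumptions 1–3 hold, and set*

$$
Z(\lambda)=z_2\lambda^2+z_1\lambda+1,\qquad
z_2=\frac{mk\gamma^2}{\tau},\qquad z_1=\frac{m\gamma}{d\tau}+kd\gamma+k\tau.
$$

*Then the closed loop (1), (5) satisfies*

$$
\|G\|_{\mathcal H_2}^2=\frac{b^2}{2\tau d}\sum_{i=1}^n\frac1{Z(\lambda_i)}. \tag{6}
$$

*In particular:*

*(i) Overdamped limit:* $\displaystyle\lim_{m\to0}\|G\|_{\mathcal H_2}^2=\frac{b^2}{2\tau d}\sum_{i=1}^n\frac1{1+(k\tau+kd\gamma)\lambda_i}$.

*(ii) High averaging gain:* $\displaystyle\lim_{\gamma\to\infty}\|G\|_{\mathcal H_2}^2=\frac{b^2}{2\tau d}$.

The proof is in the Appendix. It starts from the momentum $m\omega-\tau d\ell$ and shows that, for every $v\in\mathbb R^n$,

$$
\int_0^\infty y_v^\top Z(L)\,y_v\,dt=\frac{b^2}{2\tau d}\|v\|^2. \tag{7}
$$

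Thus, when the output is weighted by $Z(L)$, every unit impulse costs exactly the broadcast value. Formula (6) follows by letting $v$ run through the eigenvectors of $L$.

## V. Discussion and Numerical Check

The Gramian method fixes the output weight and solves for a storage function, whose entries are rational in the eigenvalue. The present proof starts from the storage function and lets the weight emerge, so the only division by $Z(\lambda_i)$ comes in the last step. Since the storage function is visibly positive definite, the same identity also proves decay.

**Unequal costs.** The identity (10) of the Appendix is derived without Assumption 3. It therefore holds even when $K$ and $L$ do not commute, in which case the eigenvectors of $L$ no longer decouple the system. With $w=\gamma L\ell$, its right side is $-2$ times

$$
\tau d\|y\|^2+\tau d(d\gamma+\tau)\,\ell^\top L\ell+m\big(w^\top p+d\|w\|^2\big).
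$$

The last bracket is at least $-\|p\|^2/(4d)$. So the whole expression is at least $\tau d(1-\rho)\|y\|^2$, where $\rho=m/(4\tau d^2\min_ik_i)$. Integrate, using $V\ge0$ and $V(0)=b^2$ for a unit impulse. Under Assumptions 1 and 2, and provided $\rho<1$, this gives

$$
\|G\|_{\mathcal H_2}^2\le\frac{nb^2}{2\tau d(1-\rho)}.
$$

**A frequency penalty.** Return to Assumptions 1–3 and the controller (5). The objective $p^\top Kp+\pi\|\omega\|^2$, with weight $\pi\ge0$, is studied numerically in [1]. The physical energy $H=\theta^\top L\theta+m\|\omega\|^2+\tau\|y\|^2$ satisfies

$$
\dot H=-2d\|\omega\|^2-2\gamma\,y^\top Ly.
$$

Along a unit impulse response, $H$ falls from $b^2/m$ to $0$. Combining this with (7) for each eigenvector, the squared norm for the penalized objective is

$$
\frac{\pi nb^2}{2md}+\frac{b^2}{2\tau d}\sum_{i=1}^n\frac{1-\pi\gamma\lambda_i/d}{Z(\lambda_i)}. \tag{8}
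$$

The example in [1] uses an unspecified five-bus tree with $m=d=b=1$, $k=4$, $\gamma=5$, and controller time constants equal to $6$. For the path with unit weights, (8) agrees with the reported values to within $10^{-3}$.

| $\sqrt\pi$ | 0 | 0.3 | 0.6 | 0.9 | 1.2 | 1.5 |
|---|---|---|---|---|---|---|
| Formula (8) | 0.0888 | 0.3118 | 0.9808 | 2.0957 | 3.6565 | 5.6633 |
| [1, Table I] | 0.088 | 0.311 | 0.981 | 2.095 | 3.656 | 5.663 |

**Network size.** The sublinear growth in $n$ described in [1] is not part of Theorem IV.2, and it needs growing eigenvalues. If the parameters are fixed and $\lambda_n\le\Lambda$ along a family of networks, each term of the sum in (6) is at least $1/Z(\Lambda)$, and the growth is linear.

## VI. Conclusions

For uniform parameters and costs and proportional communication weights, the $\mathcal H_2$ formula for distributed averaging control follows from one momentum balance. The balance remains valid for unequal costs, where it gives an upper bound if the damping is large enough. The cancellations do use uniform inertia and a communication Laplacian proportional to $L$. Exact formulae without these assumptions are not addressed here.

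## References

[1] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

[2] E. Tegling, M. Andreasson, J. W. Simpson-Porco, and H. Sandberg, "Improving performance of droop-controlled microgrids through distributed PI-control," in *Proc. American Control Conference*, 2016, pp. 2321–2327.

[3] M. Andreasson, E. Tegling, H. Sandberg, and K. H. Johansson, "Coherence in synchronizing power networks with distributed integral control," arXiv:1703.10425, 2017.

[4] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[5] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

[6] E. A. Barbashin, "On the stability of the solution of a third-order nonlinear equation" (in Russian), *Prikladnaya Matematika i Mekhanika*, vol. 16, 1952.

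[7] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," arXiv:1608.03798, 2016.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

## Appendix

Throughout, derivatives are taken along solutions with $\eta=0$.

***Proof of Theorem III.1.*** Put $e=\mathbf 1/\sqrt n$, $w=e^\top\omega$, $\sigma=-\sqrt n\,\mu$, and $c=e^\top K^{-1}e>0$. Since $e^\top L=0$,

$$
m\dot w=-dw+c\sigma,\qquad \tau_\mu\dot\sigma=-w,\qquad \|y\|^2=c\sigma^2.
$$

This is a damped oscillator, so $w,\sigma\to0$. The momentum $u=mw-\tau_\mu d\sigma$ satisfies $\dot u=c\sigma$, and hence

$$
\frac{\mathrm d}{\mathrm dt}\big(u^2+m\tau_\mu c\sigma^2\big)=2c\sigma(u-mw)=-2\tau_\mu d\,\|y\|^2.
$$

An impulse in direction $v$ gives $\sigma(0)=0$ and $u(0)=b\,e^\top v$. Therefore $\int_0^\infty\|y_v\|^2dt=b^2(e^\top v)^2/(2\tau_\mu d)$. Summing over an orthonormal basis proves the claim. ∎

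***Proof of Theorem IV.1.*** Let $S=\alpha(\theta^\top L\theta+m\|\omega\|^2)+\tau\|\mu\|^2+\tau_\nu\|\nu\|^2\ge0$. By (1) and (4),

$$
\dot S=-2\alpha d\|\omega\|^2-2\mu^\top K^{-1}\mu\le-2\|y\|^2.
$$

A unit impulse $v$ gives $\omega(0)=bv/m$, $\mu(0)=bv/\tau$, $\theta(0)=0$, and $\nu(0)=0$. Hence $2\int_0^\infty\|y_v\|^2dt\le S(0)=b^2/\tau+\alpha b^2/m$, and (2) gives the bound. ∎

***Proof of Theorem IV.2.*** Eliminate $\omega$ between the controller (5) and each of the two state equations in (1). That is, set

$$
u=m\omega-\tau d\,\ell,\qquad r=\theta+\tau\ell.
$$

With the symmetric positive definite matrix $N=K^{-1}+d\gamma L$, this gives

$$
\dot u=N\ell-L\theta,\qquad \dot r=-\gamma L\ell. \tag{9}
$$

*The balance.* The first line below has three mixed terms, and each later line cancels one of them:

$$
\begin{aligned}
u^\top\dot u&=m\,\omega^\top N\ell-m\,\omega^\top L\theta+\tau d\,\ell^\top L\theta-\tau d\,\ell^\top N\ell,\\
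m\tau\,\dot\ell^\top N\ell&=-m\,\omega^\top N\ell-m\gamma\,\ell^\top LN\ell,\\
m\,\dot\theta^\top L\theta&=m\,\omega^\top L\theta,\\
\tfrac{\tau d}{\gamma}\,\dot r^\top r&=-\tau d\,\ell^\top L\theta-\tau^2d\,\ell^\top L\ell.
\end{aligned}
$$

Adding them shows that $V=\|u\|^2+m\tau\,\ell^\top N\ell+m\,\theta^\top L\theta+\frac{\tau d}{\gamma}\|r\|^2$ satisfies

$$
\dot V=-2\,\ell^\top\big[(\tau dI+m\gamma L)N+\tau^2dL\big]\ell. \tag{10}
$$

For $K=kI$, the bracket equals $\frac{\tau d}{k}Z(L)$ and $y=\ell/\sqrt k$. Thus

$$
\dot V=-2\tau d\;y^\top Z(L)\,y,\qquad Z(L)\succeq I. \tag{11}
$$

*The endpoints.* The impulse response in direction $v$ starts at $\theta=\ell=r=0$ and $u=bv$, so $V(0)=b^2\|v\|^2$. It lies in the subspace $\{r\in\operatorname{im}L\}$, which is invariant by (9).

The form $V$ is positive definite, because $\ell,u,r$ determine the state. If $\dot V\equiv0$ along a solution in this subspace, then $\ell\equiv0$ by (11), $\omega\equiv0$ by (5), and $L\theta\equiv0$ by (1). Then $\theta=r\in\operatorname{im}L\cap\ker L=\{0\}$. By LaSalle's principle the state tends to zero, and integrating (11) over $[0,\infty)$ gives (7).

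*The sum.* Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $L$. Every coefficient in (1) and (5) is a multiple of $I$ or of $L$, so $y_{v_i}(t)$ stays parallel to $v_i$. Hence (7) reads

$$
Z(\lambda_i)\int_0^\infty\|y_{v_i}\|^2\,dt=\frac{b^2}{2\tau d},
$$

and (2) gives (6). As $m\to0$, we have $z_2\to0$ and $z_1\to k\tau+kd\gamma$, which proves (i). As $\gamma\to\infty$, we have $Z(\lambda_i)\to\infty$ for $i\ge2$ while $Z(\lambda_1)=1$, which proves (ii). ∎
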